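# Treewidth and the Number of Indices of Smooth Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Geerts and Reutter write graph neural networks (GNNs) as expressions in a tensor language, and show that an expression of treewidth $k$ can be rewritten with $k+1$ indices. We ask whether another rewriting, of any depth and with any smooth functions, can use fewer. The Weisfeiler-Leman (WL) tests cannot decide this, since functions do not affect separation power. We answer the question for sums of products of edge predicates and values of an analytic kernel. If the kernel is not a quotient of two finite-rank kernels, then every pattern needs exactly its treewidth plus one indices. If it is such a quotient, then partial fractions beat treewidth. This leads to a trichotomy over all symmetric analytic kernels: the worst kernel pattern on $m$ vertices needs at most three indices, or a fraction of $m$ bounded away from zero and one, or exactly $m$. The Cauchy kernel on the line, the Cauchy kernel on the plane and the Gaussian kernel realize the three cases.

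## 1 Introduction

The number of indices in the description of a GNN bounds its separation power (Geerts & Reutter, 2022). It also bounds its cost, because an expression with $k$ indices is evaluated in $O(n^k)$ operations on $n$ vertices. Geerts and Reutter save indices by variable elimination: they reorder summations along a tree decomposition, and treat each function application as one opaque predicate.

**Functions and indices.** Opening up a function can save more. Let $q_{ij}=1+(u_i-u_j)^2$ for real labels $u_1,u_2,u_3$. Then

$$\frac{3}{q_{12}q_{23}q_{13}}=\frac{q_{12}+2}{q_{23}q_{13}}+\frac{q_{23}+2}{q_{12}q_{13}}+\frac{q_{13}+2}{q_{12}q_{23}}-\frac2{q_{12}}-\frac2{q_{23}}-\frac2{q_{13}}.$$

The left side is a triangle. After expanding the numerators, every term on the right is a forest. So the sum over all triples of vertices needs only two indices. This raises our question: *for which functions is variable elimination optimal?*

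Separation power gives no answer. The sum above depends only on the multiset of labels, and this remains true for any other kernel in place of $1/q_{ij}$.

**Results.** We show that variable elimination is optimal for all patterns precisely when the kernel is not a quotient of finite-rank kernels. The competing expression may nest summations and arbitrary smooth functions to any depth. It only has to be exact, for all graph sizes, on some open set of labels. Among the quotients, we determine those for which a bounded number of indices suffices for all kernel patterns. Three indices are then always enough, and otherwise linearly many are needed.

**Related work.** Without functions, treewidth is optimal. This follows from the description of WL by homomorphism counts (Dvořák, 2010; Dell et al., 2018) and its converse (Neuen, 2024). Dawar et al. (2025) relate treewidth to symmetric circuits for homomorphism polynomials. There, the circuit sees only the matrix of edge weights. Here, it also sees the labels that generate the matrix, and the identity above shows that this matters.

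For sets, Murphy et al. (2019) prove that a single Janossy pooling gains power with its arity. Wagstaff et al. (2022) and Syed et al. (2026) bound the latent dimension of one pooling stage. Zweig & Bruna (2022) use power sums to separate unary from pairwise analytic networks. Sanford et al. (2023) prove lower bounds for one attention layer on tasks involving triples. Grohe & Rosenbluth (2024) separate GNNs of equal WL power by requiring one network for all sizes. None of these works determines the number of indices of a pattern or classifies kernels.

Our upper bounds use the partial fractions of Leinartas (1978); see also Raichev (2012). The expansion in Section A resembles Hoeffding's decomposition of symmetric statistics, and the fields in Section B are modeled on Shelah's independent systems. We prove what we need about all three.

## 2 Background

Graphs are finite and simple, and have vertex labels in $\mathbb R^\ell$. The tensor language $\mathsf{TL}(\Omega)$ builds expressions from $\mathbf 1_{x=y}$, $\mathbf 1_{x\ne y}$, the edge predicate $E(x,y)$ and the label coordinates of $x$. Its operations are linear combinations, products, functions from $\Omega$, and summations $\sum_x$ over all vertices. The fragment $\mathsf{TL}_k(\Omega)$ uses $k\geq1$ index variables, which may be reused. The functions represented in $\mathsf{TL}_{k+1}(\Omega)$ are the $k$-MPNNs.

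A *$k$-decomposition* of a finite set is a tree of subsets of size at most $k$, called bags, in which the bags containing any given element form a non-empty subtree. It *covers* a graph $H$ on that set if every edge lies in a bag. Such a decomposition exists if and only if $\mathsf{tw}(H)<k$.

Let $\mathsf C^k$ be $k$-variable counting logic. We use three known facts. The last two are immediate for $k=1$.

- **(F1)** Consider a product of $\mathsf{TL}_k(\Omega)$ expressions, each with its free indices in some bag of a $k$-decomposition. Its sum over all indices, or over those outside a given bag, is expressible in $\mathsf{TL}_k(\Omega)$. This is variable elimination from the leaves (Geerts & Reutter, 2022, Proposition 4.5).
- **(F2)** Expressions in $\mathsf{TL}_k(\Omega)$ without free indices take equal values on $\mathsf C^k$-equivalent labeled graphs (Geerts & Reutter, 2022, Theorem 4.4 and Section C).
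- **(F3)** If $\mathsf{tw}(H)\ge k$, then there are $\mathsf C^k$-equivalent unlabeled graphs $G_0,G_1$ with $\hom(H,G_0)\ne\hom(H,G_1)$ (Dvořák, 2010; Neuen, 2024).

## 3 Specifying Kernel Patterns

**Patterns.** A *kernel* is a symmetric real-analytic function $K:U\times U\to\mathbb R$, where $U\subseteq\mathbb R^d$ is open and connected. A *pattern* is a connected simple graph $H$ on $[m]$ whose edge set is written as $H_E\cup H_K$. It defines the expression

$$\varphi_H=\sum_{x_1}\cdots\sum_{x_m}\ \prod_{ij\in H_E}E(x_i,x_j)\prod_{ij\in H_K}K\bigl(P_i(x_i),P_j(x_j)\bigr).$$

Here the label of $x$ is $(P_1(x),\dots,P_m(x))\in U^m$. Each index thus reads its own block of features, as queries and keys do in attention. In the *tied* expression $\varphi_H^{\mathrm{tied}}$, labels lie in $U$ and every index reads the whole label. Both expressions have treewidth $\mathsf{tw}(H)$. We call $H$ a *kernel pattern* if $H_E=\emptyset$.

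**Quotients.** Let $\mathcal O$ be the ring of complex-valued real-analytic functions on $U$. We call the elements of its field of fractions *features*.

**Definition 1.** A function of $(u,v)$ has *finite rank* if it is a finite sum $\sum_i a_i(u)b_i(v)$ of products of features. The kernel $K$ is a *quotient* if $K=p/q$ with $p$ and $q\neq0$ of finite rank. It is a *simple quotient* if one can take $q=Q(a(u),a(v))$ for a single feature $a$ and a polynomial $Q$.

For example, $\mathrm{sigmoid}(a(u)+a(v))$ is a simple quotient for every real-analytic $a$, with feature $e^{-a}$.

## 4 The Number of Indices

### 4.1 Index Number

Let $\Omega_\infty$ consist of all $C^\infty$ functions on open subsets of the spaces $\mathbb R^p$. An expression is *defined* on a graph if all its subexpressions are defined under all valuations.

**Definition 2.** The *index number* $\mathsf{ind}(\varphi)$ is the least $k$ with the following property. There are $\psi\in\mathsf{TL}_k(\Omega_\infty)$ and a non-empty open set $O$ of labels such that $\psi$ is defined and equal to $\varphi$ on all graphs, of all sizes, with labels in $O$.

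### 4.2 Main Results

Our first result is a converse to variable elimination.

**Theorem 4.1.** *If $K$ is not a quotient, then every pattern $H$ satisfies*
$$\mathsf{ind}(\varphi_H)=\mathsf{ind}(\varphi_H^{\mathrm{tied}})=\mathsf{tw}(H)+1.$$

The hypothesis is also necessary. Let $I_K(m)$ be the maximum of $\mathsf{ind}(\varphi_H)$ over kernel patterns with at most $m$ vertices.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following holds for every kernel $K$.*

1. *If $K$ is a simple quotient, then $I_K(m)\le3$.*
2. *If $K$ is a quotient that is not simple, and it has a denominator built from $D$ features, then*
$$cm\le I_K(m)\le\Bigl(1-\frac1{2D+1}\Bigr)m+1.$$
3. *If $K$ is not a quotient, then $I_K(m)=m$.*

*If the features are analytic and the denominator has no zeros, then the upper bounds hold on the whole label space, and for the tied expressions too.*

**Corollary 4.3.** *The kernels $e^{-\|u-v\|^2}$ and $e^{\langle u,v\rangle}$ fall under case 3. The Cauchy kernel $1/(1+\|u-v\|^2)$ falls under case 2 for $d\ge2$. For $d=1$, it needs at most two indices for every kernel pattern.*

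The lower bounds start from inputs whose labels are all nearly equal. There, a $k$-index expression has a Taylor expansion in power sums of the labels. Its part of degree $m$ consists of boundedly many products along $k$-decompositions, whatever the graph size (Section A). We then construct a linear functional that kills every such product missing a kernel edge (Section B). For case 2, residues turn a path of two quotient kernels into one kernel that is not a quotient (Section D).

These arguments use only the syntactic shape of $\psi$. The lower bounds therefore persist when its functions and constants may change with the graph size.

**On the role of smoothness.** A single non-smooth function suffices to break Theorem 4.1.

**Proposition 4.4.** *Let $d=1$, and let $H$ be the complete kernel pattern on $30a$ vertices. For every kernel, $\varphi_H^{\mathrm{tied}}$ is expressible with $29a+20$ indices once the step function $\mathbf 1_{z\ge0}$ is added to $\Omega_\infty$.*

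## 5 Consequences for GNNs

***1. The order needed to compute a function can exceed, by any amount, the order needed to match its separation power.***

The separation power of $\varphi_H$ and $\varphi_H^{\mathrm{tied}}$ is bounded by $k$-WL for $k=\max\{1,\mathsf{tw}(H_E)\}$. Indeed, on two given graphs $K$ agrees with a polynomial, and expanding it removes the kernel edges. Then (F1) and (F2) apply.

Now let $H_E$ be a star with $m-1$ leaves, let $H_K$ join all leaves, and let $K$ be Gaussian. The expression pools over tuples of neighbors, so one round of color refinement determines its value. Yet no smooth $(m-2)$-MPNN computes it.

***2. Edges and kernels must be counted together.***

For a Gaussian kernel, the relevant parameter is the treewidth of $H_E\cup H_K$. Take the rows of an $r\times r$ grid, $r\geq2$, as $H_E$ and its columns as $H_K$. Each product alone can be summed with two indices. Together they need $r+1$.

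***3. The choice of kernel can replace higher-order tensors.***

On scalar features, every kernel pattern with the Cauchy kernel is a smooth $1$-MPNN, and so is evaluated in $O(n^2)$ operations. In any dimension, every kernel pattern with $\mathrm{sigmoid}(a(u)+a(v))$ is a smooth $2$-MPNN. The size of these expressions depends on the pattern, but not on $n$.

## 6 Conclusion

Variable elimination is optimal for all patterns of an analytic kernel exactly when that kernel is not a quotient. For quotients, the poles decide between three indices and linearly many. Our lower bounds concern exact computation by expressions of fixed shape. They give no rate at which the size must grow with $n$, and they do not cover approximation or ReLU. The exact growth rate in case 2 also remains open.

# Supplementary Material

## A Taylor Expansions of Tensor Expressions

Let $\mathbb K$ be an ultrapower of $\mathbb C$ along a non-principal ultrafilter on $\mathbb N$. It is an algebraically closed extension of $\mathbb C$ with the cardinality of the continuum.

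Fix an unlabeled graph $B$ with vertex set $V$. For $|S|\le k$, call a function $V^S\to\mathbb R$ *definable* if it is given on $B$ by a $\mathsf{TL}_k$ expression without functions or labels. These functions form an algebra containing the constants. They are therefore spanned by the indicators of the classes of a partition of $V^S$. Definability is preserved by identifying two arguments, as $\sum_y\mathbf 1_{x=y}\cdot\chi$ shows.

Write $P(x)$ for the whole label of $x$. For $1\le j\le m$ and smooth $f$, consider

$$\varphi=\sum_{x_1,\dots,x_m}f\bigl(P(x_1),\dots,P(x_j)\bigr)\prod_{ii'\in H_E}E(x_i,x_{i'}).$$

Let $\hat f(t_1,\dots,t_j)$ be the Taylor series of $f$ at $(o,\dots,o)$, where $o$ is a label and each $t_i$ is a tuple of variables. For $b\in V^j$, put
$$c(b)=\sum_{b_{j+1},\dots,b_m\in V}\ \prod_{ii'\in H_E}E(b_i,b_{i'}).$$
Let $\mathrm{ev}_i$ set $t_i=0$, and let $\Delta=\prod_{i\le j}(\mathrm{id}-\mathrm{ev}_i)$. Let $\mathrm{Sym}$ sum over all permutations of the $j$ pairs $(b_i,t_i)$.

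**Lemma A.1.** *Suppose that $\varphi$ agrees with $\psi\in\mathsf{TL}_k(\Omega_\infty)$ on all graphs with labels in a fixed neighborhood of $o$. Then there is a finite sum such that, for all $b\in V^j$,*

$$\mathrm{Sym}\,\Delta\bigl[c(b)\hat f\,\bigr]=\sum_l c_l(b)\prod_{S\in\mathcal T_l}g_{l,S}(t_{S\cap[j]}),\qquad c_l(b)=\sum_{b_{j+1},\dots,b_{N_l}}\prod_{S\in\mathcal T_l}\chi_{l,S}(b_S).\tag{1}$$

*Here $\mathcal T_l$ is a $k$-decomposition of $[N_l]\supseteq[j]$, the $\chi_{l,S}$ are definable, and the $g_{l,S}$ are formal power series over $\mathbb K$.*

*Proof.* For $n\ge k$, replace each vertex of $B$ by a cluster of $n$ non-adjacent twins. Give each new vertex $w$ the label $o+t_w$. For $b\in V$ and each multi-index $\alpha\ne0$, introduce a variable $\sigma_{b,\alpha}$ of weight $|\alpha|$. It stands for the sum of $t_w^\alpha$ over the cluster of $b$.

Consider a smooth function of the labels that also depends on $r\le k$ distinct vertices $w_1,\dots,w_r$. An *expansion* of it is a map $h$ from $V^r$ to power series in $t_1,\dots,t_r$ and the $\sigma$'s, with the following property. Evaluating $h$ at the clusters of the $w_i$, and substituting $t_{w_i}$ and the power sums, gives the Taylor series of the function. Let $h_e$ be the part of $h$ with exactly $e$ factors $\sigma$.

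A *bag function* on $S$ is a finite sum of products $\chi(b_S)g(t_S)$, with $\chi$ definable and $g$ a real power series. Equivalently, it is a series-valued map that is constant on the classes of $V^S$. Let $J_y$ be the linear map that replaces $t_y^\alpha$ by $\sigma_{b_y,\alpha}$ for $\alpha\neq0$, and kills monomials without $t_y$. A *network of degree $e$* is an expression

$$\sum_{b_Y\in V^Y}\Bigl(\prod_{y\in Y'}J_y\Bigr)\prod_{S\in\mathcal T}g_S.$$

Here $Y'\subseteq Y$ has size $e$, and $\mathcal T$ is a $k$-decomposition of $[r]\sqcup Y$ with root bag $[r]$. The $g_S$ are bag functions that do not involve $t_y$ for $y\in Y\setminus Y'$. By (F1), a network of degree zero is a bag function on $[r]$.

*Claim.* Take a subexpression of $\psi$ and assign each of its free indices to one of $w_1,\dots,w_r$. The resulting function has an expansion $h$ in which each $h_e$ is a finite sum of networks of degree $e$. The number of these networks, and their data $(Y,Y',\mathcal T)$, do not depend on $n$.

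We use induction on the subexpression.

- Atoms are bag functions, and linear combinations are immediate.
- For a product, glue two networks at their root bags. Degrees add.
- For a function application, let $h$ be the tuple of expansions of the arguments, and let $\gamma$ be the function. Use
$$\gamma(h)=\sum_\beta\frac{(\partial^\beta\gamma)(h_0)}{\beta!}(h-h_0)^\beta.$$
Here $(\partial^\beta\gamma)(h_0)$ is composition with the Taylor series at the constant term of $h_0$. This constant term is the actual argument on the constant labeling, so it lies in the domain of $\gamma$. Each $(\partial^\beta\gamma)(h_0)$ is a bag function on $[r]$, and only $|\beta|\le e$ contributes to degree $e$.
- For $\sum_y\theta$, we may assume $r<k$, since unused vertices can be added afterwards in a new root bag. The terms $y=w_i$ are covered by induction. Let $h$ expand $\theta$ when $y$ is a further vertex $w_{r+1}$. The remaining terms have the expansion
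$$\sum_{b_{r+1}\in V}(n\,\mathrm{ev}_{r+1}+J_{r+1})h-\sum_{i\le r}h\big|_{b_{r+1}=b_i,\ t_{r+1}=t_i}.$$
In the first sum, move $r+1$ to $Y$ and add the root bag $[r]$. In the second, we identify two elements of the root bag, which preserves $k$-decompositions.

This proves the claim.

The target $\varphi$ has the expansion $n^{m-j}\sum_b c(b)\prod_{i\le j}(n\,\mathrm{ev}_i+J_i)\hat f$. It agrees with the expansion of $\psi$ up to weight $n$, because $\sigma$-monomials with at most $n$ factors remain linearly independent after substitution. To see this, take a monomial $\prod_i\sigma_{b_i,\alpha_i}$ with the most factors in a supposed relation. Choose distinct vertices $w_i$ in the clusters $b_i$. Then $\prod_i t_{w_i}^{\alpha_i}$ arises from this monomial and from no other in the relation.

Compare the parts of degree $j$. For any series-valued $T$ on $V^j$, the sum $\sum_b J_1\cdots J_jT(b)$ vanishes up to weight $n$ exactly when $\mathrm{Sym}\,\Delta T$ vanishes up to degree $n$. Sums as on the right of (1) are closed under $\mathrm{Sym}$ and $\Delta$. Expanding bag functions in class indicators and dividing by $n^{m-j}$, we obtain (1) up to degree $n$. Only the series $g_{l,S}$ depend on $n$.

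Finally, map the sequence of values of each coefficient to its class in $\mathbb K$. Each coefficient of (1) is a polynomial identity in finitely many of these coefficients, and holds for all large $n$. So (1) holds over $\mathbb K$. ∎

**Untied expressions.** Suppose that the $i$-th argument of $f$ is read only through block $i$. In (1), set all variables of $t_i$ outside that block to zero. Every monomial of $\Delta\hat f$ involves every argument, so only the identity permutation survives. Thus (1) holds without $\mathrm{Sym}$.

For an edge $e=ij$, let $\hat K_e$ be the Taylor series of the corresponding kernel factor, in the variables $t_i,t_j$.

**Corollary A.2.** *Let $H$ be a kernel pattern with $\mathsf{ind}(\varphi_H)\le k$. At some base label $o$,*
$$\prod_{e\in H_K}\hat K_e=\sum_l\prod_{S\in\mathcal T_l}g_{l,S}(t_S)\tag{2}$$
*for finitely many $k$-decompositions $\mathcal T_l$ of $[m]$ and power series $g_{l,S}$ over $\mathbb K$.*

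*Proof.* Let $\hat f$ be the left side and let $B$ be a single vertex. For $A\subsetneq[m]$, freeze the blocks in $A$ at their values in $o$, both in $\varphi_H$ and in $\psi$. The untied form of (1) then decomposes $\prod_{i\in A}\mathrm{ev}_i\prod_{i\notin A}(\mathrm{id}-\mathrm{ev}_i)\hat f$. For $A=[m]$ this series is constant. The sum over all $A$ is $\hat f$. ∎

## B Fields of Power Series

In this section the ground field is $\mathbb K$ or $\mathbb C$. For $S\subseteq[j]$, let $R_S$ be the ring of power series in $t_S$, and let $F_S$ be its field of fractions. A *complex* is a non-empty family $\mathcal C$ of subsets of $[j]$ that is closed under taking subsets. Let $R_{\mathcal C}$ be the ring generated by the $R_S$ with $S\in\mathcal C$, and let $F_{\mathcal C}$ be its field of fractions. Write $\partial S$ for the complex of proper subsets of $S$. Products of fields denote composita.

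**Lemma B.1.** *If $S\neq\emptyset$ is maximal in a complex $\mathcal D$, then $F_S$ and $F_{\mathcal D\setminus\{S\}}$ are linearly disjoint over $F_{\partial S}$.*

*Proof.* After clearing denominators, a linear dependence reads $\sum_i a_ih_i=0$, with $a_i\in R_S$ and $h_i\in R_{\mathcal D\setminus\{S\}}$ not all zero. Take the coefficient of a monomial in the variables outside $S$ that occurs in some $h_i$. The coefficients of the $h_i$ lie in the ring generated by the $R_{T\cap S}$ for $T\in\mathcal D\setminus\{S\}$. By maximality, each $T\cap S$ is a proper subset of $S$. So the $a_i$ are dependent over $F_{\partial S}$. ∎

**Lemma B.2.** *Let $L_1,L_2$ be linearly disjoint over $L_0$, with $L_1/L_0$ finitely generated. Let $a=1$ or $a\in L_1\setminus L_0$. There is an $L_2$-linear map $\lambda:L_1L_2\to L_2$ with the following properties.*

1. *$\lambda(a)=1$, and $\lambda(1)=0$ if $a\notin L_0$.*
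2. *If $L_0\subseteq M_i\subseteq L_2$ are fields and $z_i\in L_1M_i$, then $\lambda(z_1\cdots z_r)$ is a finite sum of products $z'_1\cdots z'_r$ with $z_i'\in M_i$.*

*Proof.* Write $L_1/L_0$ as a tower of simple extensions, beginning with $L_0(a)$ if $a\notin L_0$. Consider one step $L(\xi)/L$. By linear disjointness, $\xi$ is either transcendental over $LL_2$ or has the same minimal polynomial over $LL_2$ as over $L$.

In the first case, expand elements of $LL_2(\xi)$ as Laurent series in $\xi$. In the second, expand them in the power basis. In both cases, elements of $LM_i(\xi)$ have coefficients in $LM_i$. Moreover, each coefficient of a product is a finite $L$-linear combination of products of coefficients.

Descend the tower, taking the coefficient of $\xi^0$ at each step. If $a\notin L_0$, take the coefficient of $a^1$ at the last step instead. ∎

**Proposition B.3.** *Let $\Gamma$ be a set of edges on $[j]$, and let $K_e\in F_e\setminus F_{\partial e}$ for each $e\in\Gamma$. Then $\prod_{e\in\Gamma}K_e$ is not in the linear span of the fields $F_{\mathcal C}$ with $\Gamma\not\subseteq\mathcal C$.*

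*Proof.* Suppose that the product equals a finite sum $\sum_l z_l$, with $z_l\in F_{\mathcal C_l}$ and $\Gamma\not\subseteq\mathcal C_l$. Start from $\mathcal D=2^{[j]}$ and delete maximal sets one at a time. We maintain an identity

$$\prod_{e\in\Gamma\cap\mathcal D}K_e=\sum_{l:\ \Gamma\setminus\mathcal D\subseteq\mathcal C_l}z_l,\qquad z_l\in F_{\mathcal C_l\cap\mathcal D}.$$

To delete $S$, apply Lemma B.2 with $L_0=F_{\partial S}$ and $L_2=F_{\mathcal D\setminus\{S\}}$. Take $a=K_S$ if $S\in\Gamma$, and $a=1$ otherwise. Let $L_1\subseteq F_S$ be generated over $L_0$ by $a$ and the finitely many elements of $F_S$ needed to write the $z_l$. Lemma B.1 gives the required disjointness.

The left side changes as required. If $S\in\mathcal C_l$, property 2 with $r=1$ puts $\lambda(z_l)$ in the required field. Otherwise $\lambda(z_l)=z_l\lambda(1)$, which vanishes when $S\in\Gamma$. At $\mathcal D=\{\emptyset\}$, the identity reads $1=0$. ∎

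The next lemma connects this formal condition to Definition 1.

**Lemma B.4.** *The Taylor series $\hat K(t_1,t_2)$ at any given point lies in $F_{\{1\}}F_{\{2\}}$ if and only if $K$ is a quotient.*

*Proof.* Taylor expansion is injective on $\mathcal O$, which gives the "if" direction. Conversely, suppose that

$$\Bigl(\sum_i a_i(t_1)b_i(t_2)\Bigr)\hat K=\sum_l c_l(t_1)d_l(t_2)$$

with power series over $\mathbb K$, where the $b_i$ are linearly independent and $(a_i)\ne0$.

Comparing coefficients in $t_2$ gives a homogeneous linear system for $(a,c)$. Its coefficients lie in the ring $\mathbb K\mathcal O$ spanned by $\mathcal O$ over $\mathbb K$, since the coefficients of $\hat K$ in $t_2$ belong to $\mathcal O$. The system has a solution with $a\ne0$ in an extension field of this ring. Hence it has one in its field of fractions, and so in $\mathbb K\mathcal O$ itself. The new denominator is non-zero because the $b_i$ are independent.

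Move the scalars to the $t_2$ side. We may then assume that $a_i,c_l\in\mathcal O$, that the $a_i$ are linearly independent, and that $(b_i)\neq0$. Comparing coefficients in $t_1$ now gives a linear system for $(b,d)$ over $\mathcal O$. As before, it has a solution in $\mathcal O$ with $b\ne0$. The resulting identity $qK=p$, with $q\neq0$, extends to $U\times U$ by analyticity. ∎

**Lemma B.5.** *The kernels $e^{\langle u,v\rangle}$ and $e^{-\|u-v\|^2}$ are not quotients.*

*Proof.* Suppose that $K$ is a rational function of $D$ features of $u$ and of $v$. Then the $r^2$ functions $K(u_i,v_j)$, for $i,j\le r$, lie in a field with $2Dr$ generators. So they are algebraically dependent for $r>2D$.

For our kernels, distinct monomials in these functions are exponentials of distinct quadratic forms. On a general line through the origin, they become $e^{\gamma\tau^2}$ with distinct $\gamma$. These are linearly independent, a contradiction. ∎

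## C Proof of Theorem 4.1

The upper bound is (F1). Suppose that $k\le\mathsf{tw}(H)$ indices suffice, and take $G_0,G_1$ from (F3). If $H_K=\emptyset$, constant labels contradict (F2). Otherwise, let $1,\dots,j$ be the vertices incident to $H_K$, and apply Lemma A.1 with $B=G_0\sqcup G_1$.

By Lemma B.4 and Proposition B.3, there is a $\mathbb K$-linear functional that sends $\prod_{e\in H_K}\hat K_e$ to $1$ and kills every $F_{\mathcal C}$ with $H_K\not\subseteq\mathcal C$. Apply it to (1).

On the left, it kills all terms in which some $t_i$ was set to zero. In the tied case, it also kills the terms of permutations that do not preserve $H_K$. On the right, it kills the terms whose decomposition does not cover $H_K$. We obtain

$$\sum_{\pi\in\Pi}c(b_{\pi(1)},\dots,b_{\pi(j)})=\sum_{l:\ \mathcal T_l\text{ covers }H_K}\gamma_l\,c_l(b),\qquad\gamma_l\in\mathbb K.\tag{3}$$

Here $\Pi$ is the automorphism group of $([j],H_K)$ in the tied case, and is trivial otherwise.

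For $\varepsilon\in\{0,1\}$, let $B_\varepsilon$ be $B$ with a $0/1$ label $M$ marking the vertices of $G_\varepsilon$. The graphs $B_0$ and $B_1$ are $\mathsf C^k$-equivalent. Indeed, in the bijective pebble game (Hella, 1996), Duplicator plays separately on the marked and the unmarked parts.

Multiply (3) by $\prod_{ii'\in H_K}E(b_i,b_{i'})M(b_i)M(b_{i'})$ and sum over $b$. Since $H$ is connected and $H_K\neq\emptyset$, the left side becomes $|\Pi|\hom(H,G_\varepsilon)$. By (F1), each term on the right becomes $\gamma_l$ times the value on $B_\varepsilon$ of a fixed $\mathsf{TL}_k$ expression. By (F2), this value does not depend on $\varepsilon$. Hence $\hom(H,G_0)=\hom(H,G_1)$, a contradiction. ∎

## D Proof of Theorem 4.2 and Corollary 4.3

Case 3 is Theorem 4.1 applied to complete graphs. From now on, $K=p/q$ is a quotient.

### D.1 Upper bounds

For an edge $e=ij$ with $i<j$, put $q_e=q(u_i,u_j)$. Consider a fraction $h/\prod_{e\in A}q_e^{n_e}$, where $n_e\geq1$ and $h$ is a finite sum of products of features of single vertices. The product of the kernel values over $H_K$ has this form.

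We apply the reduction of Leinartas. If the $q_e$ with $e\in A$ are algebraically dependent over $\mathbb C$, then so are the $z_e=q_e^{n_e}$. Take a relation $\sum_\beta c_\beta z^\beta=0$, and an exponent $\alpha$ of least total degree with $c_\alpha\ne0$. Then

$$1=-\sum_{\beta\ne\alpha}(c_\beta/c_\alpha)\,z^{\beta-\alpha}.$$

Each $\beta$ that occurs exceeds $\alpha$ in some coordinate. Multiplying by this identity thus splits the fraction into fractions of the same form, each with a proper subset of $A$. We repeat until the $q_e$ with $e\in A$ are algebraically independent in every term.

If $q$ uses $D$ features, then such a set $A$ has at most $D|S|$ edges within any vertex set $S$.

- For a simple quotient, all these $q_e$ are polynomials in the $a(u_i)$ with $i\in S$, so the bound is $|S|$. Each component of $A$ then has at most one cycle, and $\mathsf{tw}(A)\le2$.
- In general, Turán's theorem gives an independent set $W$ of size at least $m/(2D+1)$. The bags $([m]\setminus W)\cup\{w\}$, for $w\in W$, cover $A$ and have size at most $m-m/(2D+1)+1$.

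Choose a product $O\subseteq U^m$ of open sets on which the features are analytic and no $q_e$ vanishes. Apply (F1) to each term, handling complex values by their real and imaginary parts. This proves both upper bounds. If the features are analytic and $q$ has no zeros, we can take $O=U^m$ and may then tie the blocks.

### D.2 Poles

Let $L$ be the field generated over $\mathbb C$ by the features in $p$ and $q$. Let $X$ be a smooth irreducible complex variety with function field $L$. The products $a(u)b(v)$ with $a,b\in L$ span a copy of $L\otimes_{\mathbb C}L$. So $K$ corresponds to a symmetric rational function $\kappa$ on $X\times X$.

We say that $\kappa$ has *crossing poles* if every dense Zariski-open $X^\circ\subseteq X$ contains points $x,y,z$ with the following properties. Near $(x,y)$ and $(z,y)$, respectively,

$$\kappa=\text{unit}\cdot s^{-\mu}\quad\text{and}\quad\kappa=\text{unit}\cdot s'^{-\nu},\qquad\mu,\nu\ge1.$$

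Here $s,s'$ are holomorphic and vanish at these points. Moreover, $d_xs\ne0$, $d_zs'\ne0$, and $d_ys,d_ys'$ are linearly independent.

**Lemma D.1.** *If $\kappa$ does not have crossing poles, then $K$ is a simple quotient.*

*Proof.* Call a prime divisor of $X\times X$ *mixed* if it dominates both factors. A rational function without mixed poles is regular on $X'\times X'$ for some dense affine open $X'$, so it has finite rank. We may therefore assume that $\kappa$ has a mixed pole $Z$.

Let $X^\circ$ witness the absence of crossing poles. Consider the points of $X^\circ\times X^\circ$ on a mixed pole at which $\kappa=\text{unit}\cdot s^{-\mu}$ with $d_xs\ne0$ and $d_ys\neq0$. By generic smoothness, they include the general points of every mixed pole. Call $\mathbb C\,d_ys$ a *polar line* at $y$. By assumption, each $y$ has at most one polar line.

The polar line is a rational function of the point of $Z$, and is constant on the general fibers of the projection to $y$. In characteristic zero, it therefore depends rationally on $y$. So it is spanned by a rational one-form $\omega$ on $X$.

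We next find a non-constant $a\in L$ with $da$ proportional to $\omega$. Let $\xi$ be a transcendence basis of $L$. Since $\dim Z=2\dim X-1$, there is a relation $\sum_\alpha c_\alpha(y)\xi(x)^\alpha=0$ on $Z$ with $c_\alpha\in L$. Choose one with the fewest terms and with one coefficient equal to $1$. As $Z$ dominates the first factor, some coefficient $a$ is non-constant.

If a rational vector field $v$ satisfies $\omega(v)=0$, then $(0,v)$ is tangent to $Z$. Differentiating the relation along it gives a relation with fewer terms. So all $v(c_\alpha)$ vanish, and $da$ is proportional to $\omega$.

At a general point of any mixed pole, $d_ys$ is now a non-zero multiple of $da(y)$. By symmetry, $d_xs$ is a non-zero multiple of $da(x)$. Hence $a(x)$ and $a(y)$ have dependent differentials on that pole, and so satisfy a polynomial equation there. Let $Q$ be a high power of the product of these finitely many equations. Then $Q(a(x),a(y))$ is non-zero, and its product with $\kappa$ has no mixed poles. So this product has finite rank. ∎

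### D.3 The linear lower bound

**Proposition D.2.** *Suppose that $\kappa$ has crossing poles. Let $\Gamma$ be a connected bipartite graph, and let $H$ be the kernel pattern obtained by subdividing each edge of $\Gamma$ once. Then $2\,\mathsf{ind}(\varphi_H)\ge\mathsf{tw}(\Gamma)+1$.*

*Proof.* Start from (2) with $k=\mathsf{ind}(\varphi_H)$.

*Step 1: making the factors rational.* Delete all sets of size at least two from $\mathcal D=2^{[m]}$, as in Proposition B.3, but always with $a=1$. The left side of (2) is fixed, because $K$ is a quotient. We maintain that the factor of a bag $T$ lies in $F_{\mathcal D\cap2^T}$. When $S$ is deleted, the factors with $S\not\subseteq T$ are scalars for $\lambda$, and property 2 of Lemma B.2 handles the others. In the end, (2) holds with each factor of a bag $T$ in the compositum of the $F_{\{i\}}$, $i\in T$.

Only finitely many elements of each $F_{\{i\}}$ occur. Together with the Taylor expansions of the features, they generate the function field of a $\mathbb K$-variety $Y_i$. Linearly independent complex series remain independent over $\mathbb K$, so the features define a dominant rational map $Y_i\to X_{\mathbb K}$. The fields $F_{\{i\}}$ use disjoint variables and are linearly disjoint over $\mathbb K$. So (2) is an identity of rational functions on $\prod_iY_i$.

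Both $X$ and $\kappa$ are defined over a finitely generated subfield of $\mathbb C$. The fields $\mathbb K$ and $\mathbb C$ are algebraically closed and have the same transcendence degree over it. So they are isomorphic over it, and we may take the $Y_i$ to be complex varieties dominating $X$.

*Step 2: moving to the poles.* Choose $X^\circ$ so that each of its points has, in every $Y_i$, a smooth preimage at which the map is a submersion. Take $x,y,z\in X^\circ$ from the definition of crossing poles. Place the two sides of $\Gamma$ at such preimages of $x$ and $z$, and the subdivision vertices at such preimages of $y$.

At each subdivision vertex, choose local coordinates so that $s,s'$ have independent differentials in the first two. Fix the remaining coordinates, at all these vertices, to general small values. Then no denominator in (2) vanishes identically. By the implicit function theorem, each slice contains a nearby point with $s=s'=0$, at which the conditions on units and differentials persist. Expand at these points.

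We are again in the setting of Section B, now over $\mathbb C$. The factor of a bag $S$ lies in $F_S$, and each subdivision vertex has two variables.

*Step 3: removing a subdivision vertex.* Let $y$ now denote a subdivision vertex, with neighbors $x,z$. We use the same letters for their variables. The implicit function theorem gives $y=Y(x,z,s,s')$. This substitution embeds our field in $F'((s'))((s))$, where $F'$ is the field of all other remaining vertices. For a power series $\eta(y)$, define the $F'$-linear map

$$\mathrm{Res}_y(g)=\text{the coefficient of }s^{-\mu}s'^{-\nu}\text{ in }\eta g.$$

We claim that it kills a product in which no bag contains both $y$ and $z$. Factors without $y$ lie in $F'$. Any other factor has a power series denominator $h$ that does not involve $z$. Write $h=s^ch'$ with $s\nmid h'$.

Then $h'\notin(s,s')$. Otherwise, since $d_zs'\ne0$, we could solve $s'=0$ for a variable of $z$. This substitution changes neither $h'$ nor $s$, and would give $s\mid h'$. Thus $h'$ is a unit of $F'[[s,s']]$. The product therefore has no negative power of $s'$, which proves the claim. By the same argument, $\mathrm{Res}_y$ kills a product in which no bag contains both $y$ and $x$.

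In every remaining product, the subtree of $y$ meets the subtrees of $x$ and $z$. Replacing $y$ by $x,z$ in all bags thus gives another decomposition. A coefficient of a product of iterated Laurent series is a finite sum of products of their coefficients. So $\mathrm{Res}_y$ returns a sum of products along the new decomposition.

*Step 4: the new kernel.* On the left side, $\mathrm{Res}_y$ replaces $\kappa(x,y)\kappa(z,y)$ by

$$K'_{xz}=v(x,z)\,\eta\bigl(Y_0(x,z)\bigr),\qquad Y_0(x,z)=Y(x,z,0,0),$$

where $v$ is a unit independent of $\eta$. We choose $\eta$ so that $K'_{xz}\notin F_{\{x\}}F_{\{z\}}$.

Take variables $\xi$ of $x$ and $\zeta$ of $z$ with $\partial_\xi s\ne0$ and $\partial_\zeta s'\ne0$ at the origin. Differentiating $s=s'=0$ shows that $Y_0$, restricted to the $(\xi,\zeta)$-plane, has an invertible differential. So there is an $\eta_0$ for which $\eta_0\circ Y_0$ restricts to $e^{\xi\zeta}$.

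Suppose that $\tilde q\cdot(\eta_0\circ Y_0)=\tilde p$, where $\tilde p$ and $\tilde q\neq0$ are finite sums of products of a series in $x$ and a series in $z$. Take the coefficient of a monomial of least degree in the other variables that occurs in $\tilde q$. This gives such an identity for $e^{\xi\zeta}$, contrary to Lemmas B.4 and B.5. So $\eta_0\circ Y_0\notin F_{\{x\}}F_{\{z\}}$, and one of $\eta=1$ and $\eta=\eta_0$ works.

Apply Steps 3 and 4 to each subdivision vertex in turn. Every original element of a bag is replaced by at most two vertices of $\Gamma$. So $\prod_{xz\in\Gamma}K'_{xz}$ is a sum of products along $2k$-decompositions. By Proposition B.3, one of them covers $\Gamma$. Hence $2k\ge\mathsf{tw}(\Gamma)+1$. ∎

Cubic expanders on $r$ vertices exist for all large even $r$, and have treewidth $\Omega(r)$ (see Grohe & Marx, 2009). Subdividing each edge of one gives a bipartite $\Gamma$ of the same treewidth. The corresponding pattern $H$ has $11r/2$ vertices. Together with Lemma D.1, this completes the proof of Theorem 4.2. ∎

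*Proof of Corollary 4.3.* The first statement follows from Lemma B.5.

For the Cauchy kernel with $d\ge2$, take $X=\mathbb C^d$, a general point $y$, and $x=y+\mathrm i e_1$, $z=y+\mathrm i e_2$. These points witness crossing poles. By Proposition D.2, $I_K$ is unbounded, so the quotient is not simple.

For $d=1$, the differences $u_i-u_j$ along a cycle sum to zero. The $q_e$ on a cycle are therefore algebraically dependent. So the reduction of Section D.1 ends with forests, and two indices suffice. ∎

## E Proof of Proposition 4.4

With the step function and two indices, we can express the multiplicity of a label, its rank, and the number of distinct labels:

$$\mu(x)=\sum_y\mathbf 1_{P(y)=P(x)},\qquad\rho(x)=\sum_y\frac{\mathbf 1_{P(y)\le P(x)}}{\mu(y)},\qquad r=\sum_y\frac1{\mu(y)}.$$

Then $\sum_x\mu(x)^{-1}(\cdot)$ sums over the ranks in $[r]$. Any function of $r$ and a fixed number of ranks is available, because every function on tuples of integers has a smooth extension.

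Following Nešetřil & Poljak (1985), split the pattern into three groups of $10a$ vertices. This writes $\varphi^{\mathrm{tied}}_H$ as $\mathrm{tr}(ABC)$. The three matrices have side $r^{10a}$, and their entries are products of kernel values and multiplicities.

By Strassen (1969), the trace form for side $r^{10}$ is a sum of at most $7r^{10\log_27}\le7r^{29}$ products of three linear forms. Index these products by $[7]\times[r]^{29}$, padding with zeros. Taking the $a$-th tensor power gives

$$\mathrm{tr}(ABC)=\sum_{\tau_1,\dots,\tau_a}\tilde A(\tau)\tilde B(\tau)\tilde C(\tau).$$

Compute each transformed array in $a$ steps, as in Yates's algorithm. A step sums out one block of $20$ indices and introduces one block of $29$. The choices in $[7]$ are written out as finite sums. At most $29a+20$ indices are in use at any time. ∎
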